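# Sherali–Adams and Lasserre Gaps for Weighted Reordering Buffer Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

In weighted reordering buffer management, colored elements pass through a buffer of size $k$, and switching the output to color $c$ costs $w_c$. Im and Moseley rounded the standard linear program for this problem within a factor $O(\log\log k\gamma)$, where $\gamma$ is the ratio of the largest weight to the smallest. We ask how far this guarantee can be improved by lifting the program.

Let $L=\log\log k$, with $k$ large. We show that level $r$ of the Sherali–Adams hierarchy has worst-case integrality gap $\Theta\big(1+\frac{L/r}{\log(2+L/r)}\big)$. For level $r$ of the Lasserre hierarchy, the gap is $\Omega\big(\frac{L}{r^2+r\log L}\big)$ and $O\big(1+\frac{L\log^3(2r)}{r^2}\big)$. Thus the level needed for a constant gap is $\Theta(\log\log k)$ in the first hierarchy and $(\log\log k)^{1/2+o(1)}$ in the second. The lower bounds use two weights with $\gamma\le k$. The upper bounds hold for all weights.

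## 1 Introduction

An instance of reordering buffer management is a sequence of $n$ colored elements and a buffer size $k$. Elements enter the buffer in order, and whenever it overflows, one of them must be output. Each switch to color $c$ in the output costs $w_c$, and the total cost is to be minimized. The problem was introduced by Räcke, Sohler and Westermann [22]. It is NP-hard even when all weights are equal [3, 12].

For general weights, Englert and Westermann [13] obtained a ratio of $O(\log k)$. Avigdor-Elgrabli and Rabani [5] improved this to $O(\log k/\log\log k)$ and introduced what is now the standard linear program. They later showed that its gap is constant for equal weights [6]. Im and Moseley [15] rounded it within $O(\log\log k\gamma)$ for general weights. They also strengthened the program with a problem-specific form of knapsack covering inequalities [10], and in [16] they used such inequalities to obtain an $O(\log\log\log k\gamma)$-approximation.

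The Sherali–Adams [23] and Lasserre [20] hierarchies are the generic ways to strengthen a linear program. They seem well suited here, because at any moment only a few colors can occupy much of the buffer, and a hierarchy can condition on those colors. We determine how much this helps.

**Results:** Let $\mathsf{SA}_r$ and $\mathsf{Las}_r$ denote level $r$ of the two hierarchies over the standard program, which is itself $\mathsf{SA}_1$. The *gap* of a relaxation is the supremum of the ratio of the optimal cost to the relaxation's value, over weighted instances with buffer size $k$. Throughout, $L=\log\log k$ and $k$ exceeds an absolute constant.

THEOREM 1.1. *For every $r\ge1$, the gap of $\mathsf{SA}_r$ is*
$$\Theta\Big(1+\frac{L/r}{\log(2+L/r)}\Big).$$

THEOREM 1.2. *For every $r\ge 1$, the gap of $\mathsf{Las}_r$ is*
$$\Omega\Big(1+\frac{L}{r^2+r\log L}\Big)\qquad\text{and}\qquad O\Big(1+\frac{L\log^3(2r)}{r^2}\Big).$$

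Both lower bounds hold with two distinct weights and $\gamma\le k$. The theorems have three consequences.

- For $\gamma\le k$, no analysis against a fixed level of either hierarchy improves the weighted bound of [15] by more than a factor $O(\log\log\log k)$.
- Low levels cannot replace the knapsack covering inequalities. On our instances the guarantee of [16] is $O(\log L)$. For fixed $0<\delta<1/2$, the gaps of $\mathsf{SA}_r$ with $r\le L^{1-\delta}$ and of $\mathsf{Las}_r$ with $r\le L^{1/2-\delta}$ are still $L^{\Omega(1)}$.
- The two hierarchies have the same gap, up to constants, while $r\le\log L$. After that, Lasserre converges quadratically faster, up to logarithmic factors.

These are statements about relaxations of the weighted problem. They do not imply hardness of approximation.

**Other Related Work:** We know of no earlier study of hierarchies for this problem. The closest results concern minimum knapsack. Kurpisz, Leppänen and Mastrolilli [18] showed that a tiny demand defeats high levels of the Lasserre hierarchy, and this is the starting point of our lower bound. In our setting the slack of the knapsack must be realized by actual elements in actual time slots, on which the hierarchy can also condition. We handle this with moments of the kind introduced by Grigoriev [14] and a symmetry reduction as in Potechin [21].

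Our rounding uses the division into a priority cover and an interval multicover due to Chakrabarty, Grant and Könemann [11]. The Lasserre upper bound uses small-error approximations to OR [17, 9], with certificates in the style of Kurpisz, Potechin and Wirth [19]. Inputs that are sensitive to the buffer size appear in [1, 2, 8], and Lemma 3.1 is in their spirit. For the online problem, see [2, 4, 7].

## 2 Preliminaries

Element $i$ arrives at time $i$. One element is output in each *slot* $t=k+1,\dots,k+n$, never before its arrival. A *run* is a maximal stretch of one color in the output, and a run of color $c$ costs $w_c>0$. The optimal cost is $\mathsf{OPT}$. Logarithms are in base 2, and $(s)_a=s(s-1)\cdots(s-a+1)$.

### 2.1 Linear Programming Formulation

A *block* $b$ places consecutive elements of one color $c(b)$, in order, in consecutive slots, none before its arrival. Blocks are maximal: the next element of the color, if any, has not arrived by the slot following the block. Some optimal schedule consists of blocks. The standard program minimizes $\sum_b w_{c(b)}x_b$ over $x\ge0$ subject to
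$$\sum_{b\text{ uses slot }t}x_b=1\quad\forall t,\qquad\qquad \sum_{b\ni i}x_b=1\quad\forall i.\tag{2.1}$$
The version in [15] also has auxiliary variables, which are partial sums of the second equation, and first-in-first-out constraints, which follow from maximality.

We regard polynomials as functions of 0/1 variables. A *literal* is $x$ or $1-x$. A linear functional $\tilde E$ *satisfies* an equation $g=0$ *against* $q$ if $\tilde E[gq]=0$. For a system of linear equations we use the following definitions.

- An $\mathsf{SA}_r$ solution is a functional on polynomials of degree at most $r$ with $\tilde E[1]=1$. It satisfies the equations against all $q$ of degree less than $r$, and it is nonnegative on products of at most $r$ literals.
- A $\mathsf{Las}_r$ solution is a functional on polynomials of degree at most $2r$ with $\tilde E[1]=1$. It satisfies the equations against all $q$ of degree less than $2r$, and $\tilde E[q^2]\ge0$ whenever $\deg q\le r$.

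A product of literals is its own square, so a $\mathsf{Las}_r$ solution restricts to an $\mathsf{SA}_r$ solution. The cost of a solution of (2.1) is $\sum_b w_{c(b)}\tilde E[x_b]$.

### 2.2 Useful Lemmas

Let the symmetric group on $[M]$ act linearly on a finite-dimensional real vector space. Call a vector *$d$-local* if, for some set $I$ of $d$ indices, it is fixed by all permutations that fix $I$ pointwise.

LEMMA 2.1. *Suppose the $d$-local vectors span the space. If an invariant symmetric bilinear form $B$ has $B(q,q)\ge0$ for all $d$-local $q$, then it is positive semidefinite.*

*Proof.* With respect to an invariant inner product, $B$ is a self-adjoint operator that commutes with the action. The orthogonal projection onto the sum of its negative eigenspaces also commutes with the action, so it preserves $d$-locality. If this projection were nonzero, some $d$-local vector would have a nonzero image $q$, and then $B(q,q)<0$. □

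Let $A_c(s,t)$ count the arrivals of color $c$ in $(s,t]$, and let $\bar A_c(s,t)=t-s-A_c(s,t)$. A *mark* for color $c$ is a time $e\in\{0,\dots,n+k\}$, and it costs $w_c$. Its *distance* from $t$ is
$$d_c(t,e)=A_c(e,t)\ \text{ if }e\le t,\qquad d_c(t,e)=\bar A_c(t,e)\ \text{ if }e\ge t.$$

LEMMA 2.2. *Let each color $c$ have a set $M_c\ni0$ of marks, and suppose that*
$$\sum_c\min_{e\in M_c}d_c(t,e)\le k\tag{2.2}$$
*for all $k<t\le n$. Then $\mathsf{OPT}\le\sum_cw_c|M_c|$.*

*Proof.* Continue the current color as long as possible. If a new color is needed in a slot $t\le n$, then $k+1$ elements are available. So some color $c$ has more than $d_c(t,e)$ available elements for some $e\in M_c$. Switch to $c$ and charge $e$.

The new run ends no earlier than $e$, because the available supply of $c$ falls only in steps with no arrival of $c$. When $c$ is next needed, at any later time $t'$, at most $A_c(e,t')$ of its elements are available. Thus $e$ is not charged again. The mark $0$ is never charged, so it can pay for a run of $c$ that starts after time $n$. There is at most one such run. □

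The next lemma extends the priority cover bound of [11] from rectangles to trapezoids.

LEMMA 2.3. *Consider finitely many times $t$ with demands $\delta(t)$, and finitely many weighted functions of the form $f(t)=\min\{\beta_1,\,t-\beta_2,\,\beta_3-t\}$. Say that $f$ covers $t$ if $f(t)\ge\delta(t)$. If there is a fractional cover of all the times, then there is an integral cover of at most twice its weight.*

*Proof.* Repeatedly take an uncovered time of largest demand, raise its dual variable until a function covering it becomes tight, and select that function. Then delete redundant functions in reverse order. It suffices to show that each chosen time $t$ is covered by at most two survivors.

Each survivor has a witness time that is covered by no other survivor and by no function selected before it. If the survivor covers $t$, its witness was uncovered when $t$ was chosen, so the witness has demand at most $\delta(t)$. Among three such survivors, two have witnesses on the same side of $t$, say $f_1,f_2$ with witnesses $t<t_1<t_2$. Since $f_2(t_1)<\delta(t_1)\le\delta(t)\le f_2(t)$, the function $f_2$ has slope $-1$ from $t_1$ on. Hence
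$$f_1(t_2)\ge f_1(t_1)-(t_2-t_1)>f_2(t_2)\ge\delta(t_2),$$
which contradicts the choice of $t_2$. □

## 3 Lower Bounds

### 3.1 Overview and Intuition

Fix integers $r\ge1$ and $R\ge2$. We construct an instance with gap $\Omega(R)$. It has $m=\Theta(r)$ heavy colors and $mR$ stages. In each stage, every heavy color receives a batch much larger than its previous one. Then comes a sequence of light colors, which is cheap only if a small part of some batch has been cleared.

A schedule must therefore pay about one heavy switch per stage. The relaxation pays for only $O(1/R)$ switches per stage, spread over more colors than it can condition on. The first ingredient is the light sequence.

LEMMA 3.1. *Let $1\le g\le h$, let $N=2^{h+1}$, and let $u$ be a positive multiple of $2^h$. There is a sequence $G(g)$ with $N$ colors, each having between $u/2$ and $u$ elements, with the following properties whenever it is a contiguous part of an input and its colors occur nowhere else.*

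*(a) For any integer $\Delta\ge gu$, it can be arranged as $N$ consecutive blocks, starting $\Delta$ steps after its first arrival.*

*(b) A schedule that holds at most $(g-2R-1)u$ of its elements throughout its arrival uses at least $RN/2$ runs on its colors.*

Every slot must be filled exactly, so slots that heavy colors do not use will be filled by cheap colors called *pads*. The second ingredient describes one stage abstractly. It has parameters $m$, $P$ and $F=16rmP$, and variables $\xi_1,\dots,\xi_m$ indicating which heavy colors are output. There are four kinds of *cells*:

- for each $c\in[m]$, there are $P$ *front* cells, open if and only if $\xi_c=0$;
- for each $c\in[m]$, there are $P$ *back* cells, open if and only if $\xi_c=1$;
- there is one *extra* cell, always open;
- there are $F$ *spare* cells, always open.

There are $mP$ *early* pads, which may use front, extra and spare cells, and $F+1$ *late* pads, which may use back and spare cells. A variable $v_{i,f}$ indicates that pad $i$ uses cell $f$. The *stage system* is the set of linear equations saying that each pad uses one cell, each open cell receives one pad, and each closed cell receives none.

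Integral solutions have $|\xi|\ge1$, because $mP$ early pads cannot fill $mP+1$ cells. The hierarchies do not detect this.

LEMMA 3.2. *The stage system has a solution with $\tilde E[|\xi|]\le4/R$*

*(a) in $\mathsf{SA}_r$, when $m=3r$ and $P=4R+1$;*

*(b) in $\mathsf{Las}_r$, when $m=4r+1$ and $P=2mR4^m+1$.*

From these ingredients we build an instance with weights $1$ and $W$ that satisfies the following two lemmas.

LEMMA 3.3. *The instance has a solution of cost at most $7mW$ in the corresponding hierarchy.*

LEMMA 3.4. *Every schedule for the instance costs at least $mRW/8$.*

### 3.2 Construction

Take $m$ and $P$ from either part of Lemma 3.2. Let $T=mR$ and $D_j=(8P)^ju$, where $u$ is chosen below. The heavy colors $1,\dots,m$ have weight $W$, and all other colors have weight 1. For $1\le j\le T$ we create the following.

- For each heavy color $c$, a *batch* $(c,j)$ of $PD_j$ elements of color $c$.
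- The early and late pads of stage $j$. Each is a new color with $D_j$ elements.
- For each heavy $c$ and each $1\le l<j$, a *filler* $(c,l,j)$. This is a new color with $PD_l$ elements.

The input is
$$I_1\,G_1\,I_2\,G_2\cdots I_T\,G_T\,I_{T+1}.$$
Here $I_j$ consists of the batches $(c,j)$, the fillers $(c,l,j)$, the early pads of stage $j$ and the late pads of stage $j-1$, whenever these exist.

Let $V=\sum_j|I_j|$. The integer $h=2V/u$ does not depend on $u$, and $\log h=O(T\log P)$. Assume that $k\ge4^h$, and put $u=2^h\lfloor k/(h2^h)\rfloor$. Then $hu\le k<(h+1)u$, and so $V\le k/2$. Let $H_j$ be the number of heavy elements in $I_1,\dots,I_j$, and set
$$k_j=k-H_j+D_j,\qquad g_j=\lfloor k_j/u\rfloor\in[h/2,h].$$
The sequence $G_j$ is a copy of $G(g_j)$ on new colors. Note that $|G_j|\ge2^hu>k+1$. Finally, let $W=RN$, which is at most $k$.

### 3.3 Analysis

Lemmas 3.3 and 3.4 give a gap of at least $R/56$ whenever $L\ge1+\log h$. For a suitable constant $C$, this holds if $L\ge CrR\log R$ in case (a), and if $L\ge CrR(r+\log R)$ in case (b). Taking $R$ as large as possible proves the lower bounds of Theorems 1.1 and 1.2. If even $R=2$ is too large, the claimed bounds are constant and hold trivially.

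**Proof of [Lemma 3.1]** For each color $a\in[N]$ and each $i\in[g]$, release a packet of $u/2^i$ elements of color $a$ in round $a-2^i$. Rounds may be negative. List the packets in order of their rounds. Call an element *live* after round $\tau$ if it has been released and its color exceeds $\tau$. Each $i$ contributes at most $2^i$ live packets. So at most $gu$ elements are live, with equality for $0\le\tau<N/2$.

For (a), output the colors in increasing order. The elements released by round $a-1$ include all of color $a$. They consist of the smaller colors and at most $gu$ other elements. Hence color $a$ has fully arrived when its block starts.

For (b), consider the end of a round $\tau\in[0,N/2)$. At least $(2R+1)u$ live elements have been output, and at least $2Ru$ of them belong to finished runs. Summing over these rounds gives at least $RNu$.

Now take a run of color $a$ that first contributes to this sum in round $\tau$. It draws only on packets with $2^i\ge a-\tau$, so it has at most $2u/(a-\tau)$ elements. It contributes in at most $a-\tau$ rounds. Each run therefore contributes at most $2u$, and there are at least $RN/2$ runs. □

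**Proof of [Lemma 3.4]** Let $t_j$ be the time of the last arrival in $G_j$, and let $t_0=0$. Call stage $j$ *relieved* if at least $D_j/2$ heavy elements are output by time $t_j$.

Let $n_i$ count the heavy runs that meet $(t_{i-1},t_i]$. Each outputs at most $2PD_i$ elements in that interval. For a relieved stage $j$ we thus have $\sum_{i\le j}4P(8P)^{i-j}n_i\ge1$. This implies $\sum_{i\le j}2^{i-j}n_i\ge1$, immediately if $n_j\ge1$ and term by term otherwise. So at most $2\sum_in_i$ stages are relieved. A heavy run has length at most $V$, so it meets at most two of the intervals. If at least half the stages are relieved, there are therefore at least $T/8$ heavy runs, and we are done.

If stage $j$ is not relieved, more than $H_j-D_j/2$ heavy elements are held throughout the arrival of $G_j$. The remaining room is less than
$$k_j-D_j/2<(g_j+1)u-4Pu\le(g_j-2R-1)u.$$
By Lemma 3.1(b), the colors of $G_j$ cost at least $W/2$. If this happens in half the stages, the total is at least $TW/4$. □

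**Proof of [Lemma 3.3]** Divide the slots into consecutive windows $O_1,G_1',\dots,O_T,G_T',O_{T+1}$, where $|G'_j|=|G_j|$. The window $O_j$ consists of the following.

- For each heavy $c$, consecutive intervals called *berths*, indexed $(c,l,j)$ for $l=1,\dots,\min\{j,T\}$. Berth $(c,l,j)$ has length $PD_l$.
- If $j\le T$, the extra cell of stage $j$, of length $D_j$.
- If $j\ge2$, the $F$ spare cells of stage $j-1$, each of length $D_{j-1}$.

Split berth $(c,l,l)$ into the $P$ front cells of $c$ in stage $l$. Split berth $(c,l,l+1)$ into its $P$ back cells.

For $j\le T$ we have $|I_j|-|O_j|=mPD_j-D_j+D_{j-1}$, where the last term is absent for $j=1$. These differences sum to $H_j-D_j$. Also $|I_{T+1}|-|O_{T+1}|=D_T-H_T$, so the windows use exactly $n$ slots.

It follows that $G'_j$ starts $k_j$ steps after the first arrival of $G_j$. We fill it with $N$ fixed blocks by Lemma 3.1(a). Similarly, $O_j$ starts at least $k-V\ge V$ steps after $I_j$ does, so all of $I_j$ has arrived by then.

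Take a copy $(\xi^j,v^j)$ of the stage variables for each stage, and put $\xi^{T+1}_c=1$. For a batch $(c,l)$, let $J$ be the least $j\ge l$ with $\xi^j_c=1$. Place the batch in berth $(c,l,J)$. Place filler $(c,l,j)$ in berth $(c,l,j)$ if $j<J$, and in berth $(c,l,j+1)$ otherwise.

This fills all the berths $(c,l,\cdot)$ but one. The empty berth is $(c,l,l)$ if $\xi_c^l=0$ and $(c,l,l+1)$ if $\xi^l_c=1$. The empty slots are thus exactly the open cells, and we place the pads according to the variables $v^j$.

The batches of one color that are placed in the same window are adjacent and in order. They form a maximal block, because $|G_j|>k+1$. Pads and fillers are entire colors, so they are blocks too.

We have now expressed each $x_b$ as a 0/1 function that depends on *at most one variable from each stage*. Unused blocks get the constant 0. Under this substitution, each equation of (2.1) becomes either an identity or an equation of one stage system.

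Let $\tilde E$ be the tensor product of $T$ copies of the functional from Lemma 3.2. A polynomial of degree $d$ in $x$ has degree at most $d$ in each stage separately. So $\tilde E$ is defined on the required polynomials and satisfies (2.1) against the required multipliers. In case (a), a product of $r$ literals in $x$ is a nonnegative function of at most $r$ variables per stage, and so has nonnegative value. In case (b), a tensor product of positive semidefinite forms is positive semidefinite.

The number of heavy blocks is at most $m+\sum_{j\le T}|\xi^j|$, which has value at most $5m$. The sequences $G_j$ cost $TN=mW$. Pads and fillers cost at most $V/u\le W$. □

#### 3.3.1 Proof of Lemma 3.2

We first decide which spare cells go to early pads, and then match pads to cells.

Introduce a variable $y_f$ for each spare cell, indicating that it goes to an early pad. The number of such cells must be
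$$\sum_fy_f=\sigma,\qquad\text{where }\sigma=\sigma(\xi)=P|\xi|-1.\tag{3.1}$$
Given a probability distribution $\alpha$ on $\{0,1\}^m$, define
$$\tilde E\Big[g(\xi)\prod_{f\in A}y_f\Big]=\sum_\xi\alpha(\xi)\,g(\xi)\,\frac{(\sigma)_{|A|}}{(F)_{|A|}}.$$
For $\xi\neq0$ these are the moments of a random set of $\sigma$ spare cells. For $\xi=0$ they describe a formal set of size $-1$. Since $a(\sigma)_a+(\sigma)_{a+1}=\sigma(\sigma)_a$, equation (3.1) holds against all multipliers of degree less than $F$.

Given $\xi$, a product of $a$ positive and $a'$ negative literals on distinct $y$-variables has value
$$\omega(\sigma)=\frac{(\sigma)_a(F-\sigma)_{a'}}{(F)_{a+a'}}.$$
Indeed, both sides are polynomials in $\sigma$ of degree at most $F$, and they agree at $0,\dots,F$. This value can be negative only if $\xi=0$ and $a\ge1$. If $\xi\ne0$ and $a+a'\le4r$, then
$$\frac{\omega(\sigma)}{|\omega(-1)|}=\binom{\sigma}{a}\prod_{i=0}^{a'-1}\Big(1-\frac{\sigma+1}{F+1-i}\Big)\ge\binom{\sigma}{a}\Big(1-\frac{4r\cdot mP}{F/2}\Big)=\frac12\binom\sigma a.\tag{3.2}$$

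*Case (a).* Take $\alpha(\xi)=\alpha(0)R^{-|\xi|}/\binom m{|\xi|}$. Then $\tilde E[|\xi|]\le\sum_jjR^{-j}\le4/R$.

A nonzero product of at most $r$ literals has value $\sum_\xi\alpha(\xi)g(\xi)\omega(\sigma)$, where $g$ is the product of its $\xi$-literals. Suppose the term for $\xi=0$ is negative. Then $1\le a\le r$, and $g$ only requires at most $r$ coordinates to vanish. As $m=3r$, at least a $2^{-a}$ fraction of the vectors with $|\xi|=a$ have $g(\xi)=1$. For these vectors, $\binom\sigma a\ge(P-1)^a=(4R)^a$. By (3.2) they contribute at least $2^{a-1}\alpha(0)|\omega(-1)|$, which cancels the negative term. So $\tilde E$ is nonnegative on products of at most $r$ literals.

*Case (b).* Take $\alpha(\xi)=\alpha(0)/(mR2^m)$ for $\xi\ne0$. Then $\tilde E[|\xi|]\le1/R$. We show that $\tilde E[q^2]\ge0$ whenever $\deg q\le4r$.

By Lemma 2.1, we may assume that $q$ is symmetric in the $y$-variables outside a set $I$ of $4r$ cells. Then $q$ is a polynomial of degree at most $4r$ in $\xi$, $y_I$ and $\sum_{f\notin I}y_f$. Split $\tilde E[q^2]$ according to the assignment of $y_I$, and use (3.1) to eliminate the last sum. This needs multipliers of degree at most $12r<F$. Each part takes the form
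$$\sum_\xi\alpha(\xi)\,\omega(\sigma)\,\hat q(\xi)^2,\qquad\deg\hat q\le4r<m.$$
This is nonnegative if $a=0$, so let $a\ge1$. The degree bound gives $\sum_\xi(-1)^{|\xi|}\hat q(\xi)=0$, and hence $\hat q(0)^2\le2^m\sum_{\xi\ne0}\hat q(\xi)^2$. For $\xi\ne0$ we have $\binom\sigma a\ge P-1$, so (3.2) gives $\alpha(\xi)\omega(\sigma)\ge2^m\alpha(0)|\omega(-1)|$. The part is therefore nonnegative.

It remains to place the pads.

CLAIM 3.5. *Let each $o_f$ be a literal or the constant 1, and let $M>12r$. Suppose $\tilde E$ satisfies some linear equations, including $\sum_fo_f=M$, against all multipliers of degree at most $12r$. Then it extends to new variables $v_{i,f}$, $i\in[M]$, with the following properties.*

*(i) The old equations, and the equations $\sum_fv_{i,f}=1$ and $\sum_iv_{i,f}=o_f$, hold against all multipliers of degree at most $12r$.*

*(ii) Nonnegativity on products of at most $r$ literals is preserved.*

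*(iii) Let $d\le2r$. If $\tilde E[q^2]\ge0$ for $\deg q\le2d$, then the extension has $\tilde E[q^2]\ge0$ for $\deg q\le d$.*

*Proof.* For a set $\pi$ of pairs $(i,f)$, write $v_\pi=\prod v_{i,f}$ and $o_\pi=\prod o_f$. For a polynomial $g$ in the old variables, put
$$\tilde E[g\,v_\pi]=\tilde E[g\,o_\pi]/(M)_{|\pi|}$$
if $\pi$ is a matching, and $\tilde E[g\,v_\pi]=0$ otherwise.

For (i), it suffices to test against $g\,v_\pi$ with $\pi$ a matching. The old equations are inherited. If $\pi$ already contains the pad or cell of a new equation, only one term of the sum survives, and the equation holds. For a pad outside $\pi$, the hypothesis gives $\tilde E[g\,o_\pi\sum_{f\notin\pi}o_f]=(M-|\pi|)\tilde E[g\,o_\pi]$, as required. For a cell outside $\pi$, there are $M-|\pi|$ equal terms, and they sum to $\tilde E[g\,o_fv_\pi]$.

For (ii), replace each literal $1-v_{i,f}$ by $\sum_{f'\ne f}v_{i,f'}$ and expand.

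For (iii), Lemma 2.1 lets us assume that $q$ is symmetric in the pads outside a set $I$ of size $d$. Discard monomials that are not matchings. The pads outside $I$ then occur only through products $\prod_{f\in A}\big(\sum_{i\notin I}v_{i,f}\big)$. By (i), each factor can be replaced by $o_f-\sum_{i\in I}v_{i,f}$. Now multiply $q^2$ by $\prod_{i\in I}\sum_fv_{i,f}$, which does not change its value, and expand. In the term for a matching $\pi$ of $I$, the remaining $v$-variables become constants, and $q$ becomes a polynomial $q_\pi$ of degree at most $d$ in the old variables. All multipliers used have degree at most $3d$. Thus
$$\tilde E[q^2]=\sum_\pi\tilde E[(o_\pi q_\pi)^2]/(M)_d\ge0.\qquad\square$$

Apply the claim to the early pads, with $o_f$ equal to $1-\xi_c$, $1$ and $y_f$ on front, extra and spare cells respectively. Then apply it to the late pads, with $o_f$ equal to $\xi_c$ on back cells and $1-y_f$ on spare cells. In both applications, the equation $\sum_fo_f=M$ is a rearrangement of (3.1). In case (b), the allowed degree of $q$ falls from $4r$ to $2r$ and then to $r$. Forgetting the $y$-variables proves Lemma 3.2. □

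## 4 Upper Bounds

### 4.1 Overview of Algorithm and Analysis

Fix a solution $\tilde E$ of either hierarchy, and let $\mathsf{Cost}$ be its cost. We will construct marks that satisfy (2.2). An initial set of marks leaves an overflow at some times. Where many single marks could remove the overflow, we use Lemma 2.3. At the other times, the hierarchy forces the relaxation to rely on small savings, and these can be rounded.

**Chains.** As in [15], the values $\tilde E[x_b]$ for one color $c$ are the marginals of a random *chain*, meaning a set of blocks that partitions the elements of $c$. (By (2.1), these values form a unit flow through the elements of $c$.) Probabilities below refer to this chain. By maximality, its blocks are disjoint in time and occur in order.

Let $X_c(t)$ count the elements of color $c$ that have arrived by $t$ and that the chain outputs after $t$. Then $X_c(t)=d_c(t,e)$, where $e$ is the last slot of the latest block started by time $t$, or $e=0$ if there is none.

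**Base marks.** For each color, mark $0$ and $n+k$. Greedily add marks so that the expected number of blocks ending strictly between consecutive marks is at most $2^{-10}$. These *base marks* cost $O(\mathsf{Cost})$. Consecutive base marks $p<q$ define an *epoch* $[p,q)$ of the color. For $t\in[p,q]$, write
$$\lambda_c(t)=A_c(p,t),\qquad\rho_c(t)=\bar A_c(t,q).$$

Call $c$ *hot* at $t\in[p,q)$ if its chain uses a slot in $(p,t]$ with probability more than $1/32$, and *cold* otherwise. A hot color stays hot for the rest of the epoch. It uses slot $t$ itself with probability more than $1/32-2^{-10}$, so at most 64 colors are hot at once.

For a time $k<t\le n$, define
$$a_c=\begin{cases}\lambda_c(t)&c\text{ cold},\\ \min\{\lambda_c(t),\rho_c(t)\}&c\text{ hot},\end{cases}\qquad D=\sum_ca_c-k,\qquad s_c=a_c-X_c(t).$$
The nearest base mark of $c$ has distance at most $a_c$. We think of $D$ as the overflow and of $s_c$ as the saving on color $c$.

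For a cold color, $\Pr[s_c>0]\le1/32$. For a hot color, $s_c>0$ requires a block ending in $(p,q)$, so $\Pr[s_c>0]\le2^{-10}$. Since $\mathbb E X_c(t)\le k$, it follows in both cases that $a_c\le2k$.

When $D>0$, let $\ell_c$ be the number of powers of two in $[D,a_c]$. Then $a_c<2^{\ell_c+1}D$. For $R\ge1$, call $t$ *$R$-critical* if $D>0$ and
$$\sum_c\ell_c\le\frac LR,\qquad\sum_c\Pr[s_c\ge D]\le\frac1{16R}.$$
The total of the small savings at time $t$ is $S=\sum_c\mathbb E\big[s_c\,\mathbf 1(0<s_c<D)\big]$.

LEMMA 4.1. *If $S\ge D/2$ at every $R$-critical time, then $\mathsf{OPT}=O(R)\cdot\mathsf{Cost}$.*

LEMMA 4.2. *The hypothesis of Lemma 4.1 holds for an $\mathsf{SA}_r$ solution if $R\ge2$ and $rR\log R\ge L$.*

LEMMA 4.3. *The hypothesis of Lemma 4.1 holds for a $\mathsf{Las}_r$ solution if $R\ge\max\{1,L/\Lambda\}$ and $r\ge C\sqrt\Lambda\log^{3/2}\Lambda$ for some $\Lambda\ge2$. Here $C$ is an absolute constant.*

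The first two lemmas give the upper bound in Theorem 1.1. For Theorem 1.2, take $\Lambda=\Theta(r^2/\log^3r)$ if $r$ exceeds a suitable constant, and use Theorem 1.1 otherwise.

### 4.2 Algorithm

The *events* of a chain are the first and last slots of its blocks and, for each base mark $p$, the slot of the first element of its color that arrives after $p$. Let $\nu_c(e)$ be the probability that $e$ is an event. Then $\sum_{c,e}w_c\nu_c(e)=O(\mathsf{Cost})$. Let $\theta$ be the largest power of two not exceeding $k/\log k$.

A time is *violated* if the base marks fail (2.2) there. A mark *repairs* a violated time if adding it alone to the base marks restores (2.2) there. We add two kinds of marks.

**Single repairs.** Give each mark $e$ of color $c$ the fractional value $16R\nu_c(e)$. For each epoch $[p,q)$ and each power of two $\sigma\in[\theta,2k]$, consider the first time in $[p,q]$ with $\lambda_c=\sigma$ and the last with $\rho_c=\sigma$, if they exist. Add $R/L$ to the values of these two marks, and a further 1 if $\sigma=\theta$. There are $O(L)$ choices of $\sigma$, so the total weight is $O(R)\cdot\mathsf{Cost}$.

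For $e,t\in[p,q]$ we have $d_c(t,e)=\max\{\lambda_c(t)-\lambda_c(e),\,\rho_c(t)-\rho_c(e)\}$. So adding $e$ to the base marks lowers the left side of (2.2) by the positive part of
$$\min\big\{\lambda_c(e),\ \rho_c(e),\ \lambda_c(t)-\rho_c(t)+\rho_c(e),\ \rho_c(t)-\lambda_c(t)+\lambda_c(e)\big\}.$$
Since $\lambda_c(t)-\rho_c(t)$ equals $t$ minus a constant, this function has the form in Lemma 2.3. Its extension is nonpositive outside $(p,q)$. Use that lemma to repair every violated time whose repairing marks have total value at least 1.

**Small savings.** For an epoch $J$ of color $c$ and an integer $i\ge0$ with $2^i\le2k$, let $U_{J,i}$ be the set of times in $J$ at which $c$ is cold and $\lambda_c\ge2^i$. This set is an interval. Give it weight $w_c$ and value
$$y_{J,i}=\min\Big\{1,\ \frac{8\theta}k+32\sum_{e\in J:\ 2^i\le\lambda_c(e)<2^{i+1}}\nu_c(e)\Big\}.$$
The total fractional weight is $O(\mathsf{Cost})$.

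Interval matrices are totally unimodular. So for each $i$ we can select intervals, at no greater weight, that cover every time $t$ at least $\lfloor\sum_{J:\,t\in U_{J,i}}y_{J,i}\rfloor$ times. For each selected nonempty $U_{J,i}$, mark the first time in $J$ with $\lambda_c=2^i$.

### 4.3 Analysis

**Proof of [Lemma 4.1]** The marks cost $O(R)\cdot\mathsf{Cost}$. By Lemma 2.2, it suffices to verify (2.2) at a violated time $t$ whose repairing marks have total value less than 1. Here $D>0$, and any mark with $d_c(t,e)\le a_c-D$ repairs $t$. In particular, if $D\le\sigma\le a_c$, then one of the two marks associated with $\sigma$ repairs $t$.

We will find $Y\ge D$ such that
$$\sum_{i:\,2^i<Y}\ \sum_{J:\,t\in U_{J,i}}2^iy_{J,i}\ge4Y.\tag{4.1}$$
This is enough. The floors lose less than $2Y$, so the selected intervals that contain $t$ have $\sum2^i\ge2Y$. Within an epoch, the largest selected $2^i$ is at least half of that epoch's share, and its mark has distance $a_c-2^i$. The left side of (2.2) is therefore at most $\sum_ca_c-Y\le k$.

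Suppose first that $D\le\theta$. Then every $a_c<\theta$, since otherwise a mark of value at least 1 repairs $t$. The cold colors have $\sum\lambda_c(t)\ge k-64\theta\ge k/2$. Since $\sum_{2^i\le\lambda}2^i\ge\lambda$ and $y_{J,i}\ge8\theta/k$, inequality (4.1) holds with $Y=\theta$.

Now suppose that $D>\theta$. Then $\sum_c\ell_c\le L/R$, and the repairing marks have total $\nu$-value at most $1/(16R)$. If $s_c\ge D$, the last slot of some block of the chain repairs $t$. Hence $t$ is $R$-critical, and $S\ge D/2$. Hot colors contribute at most $64\cdot2^{-10}D=D/16$ to $S$.

Consider a cold color in epoch $[p,q)$ and a chain with $0<s_c<D$. Then $s_c$ counts the elements that arrived after $p$ and were output by $t$. Let $\tau$ be the last event no later than $t$, so that $\tau\in(p,t]$. If the chain does not use slot $t$, then $s_c\le\lambda_c(\tau)$. If it does, then all the slots $\tau,\dots,t$ contain elements counted by $s_c$, so $t-\tau<D$. In both cases,
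$$s_c\le\lambda_c(\tau)+A_c(t-D,t).$$

Outcomes with $\lambda_c(\tau)\ge D$ contribute at most $D/16$ to $S$, because $\tau$ then repairs $t$. The terms $A_c(t-D,t)$ sum to at most $D$, and each is counted with probability at most $1/32$. Therefore
$$\sum_{c\text{ cold}}\mathbb E\big[\lambda_c(\tau)\,\mathbf 1(0<s_c<D,\ \lambda_c(\tau)<D)\big]\ge D/4.$$
Let $\pi_{c,i}=\Pr[0<s_c<D,\ 2^i\le\lambda_c(\tau)<2^{i+1}]$. Then $\sum_{c\text{ cold}}\sum_{2^i<D}2^i\pi_{c,i}\ge D/8$. If $\pi_{c,i}>0$, the current epoch $J$ of $c$ has $t\in U_{J,i}$. It also has $y_{J,i}\ge32\pi_{c,i}$, since $\pi_{c,i}\le1/32$. This proves (4.1) with $Y=D$. □

The remaining two lemmas share one inequality. Fix an $R$-critical time $t$, and ignore colors with no arrival by $t$. Let $n_b$ count the elements of block $b$ that arrive by $t$ and are placed after $t$. Summing the element equations for $i\le t$ and subtracting the slot equations up to $t$ gives $\sum_bn_bx_b=k$.

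Let $B_c$ be the set of blocks containing the last element of color $c$ that has arrived by $t$. By maximality, $B_c$ includes every block of color $c$ with $n_b>0$. Also $\sum_{b\in B_c}x_b=1$. So (2.1) implies the linear equation
$$\sum_c\sum_{b\in B_c}(a_c-n_b)x_b=D.$$

Let $z_c$ be the sum of $x_b$ over those $b\in B_c$ with $a_c-n_b\ge D$. Then $\tilde E[z_c]=\Pr[s_c\ge D]$. A monomial of degree at most $r$ that contains two different variables of $B_c$ has value 0, by nonnegativity and the equation $\sum_{B_c}x_b=1$. We may therefore treat the $z_c$ as 0/1 variables up to degree $r$.

Suppose that $\Phi$ has degree less than $r$ and that $0\le\tilde E[x_b\Phi]\le\kappa\tilde E[x_b]$ for all $b$. Multiplying the last displayed equation by $\Phi$ gives
$$D\,\tilde E[\Phi]\le\kappa S+\sum_ca_c\,\tilde E[z_c\Phi].\tag{4.2}$$

**Proof of [Lemma 4.2]** Fewer than $r$ colors have $\ell_c>\log R$. Let $\Phi$ be the product of $1-z_c$ over these colors. Modulo (2.1), both $z_c$ and $1-z_c$ are sums of variables. Hence any product of at most $r$ such factors and variables has nonnegative value. It follows that we may take $\kappa=1$, and that $\tilde E[\Phi]\ge1-\sum_c\tilde E[z_c]\ge15/16$.

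The colors in the product have $\tilde E[z_c\Phi]=0$. All other colors have $a_c<2RD$, so the last sum in (4.2) is at most $D/8$. Thus $S\ge D/2$. □

#### 4.3.1 Proof of Lemma 4.3

We replace the product in the last proof by an approximation of lower degree. For polynomials on a Boolean cube, write $f\preceq g$ if $g-f$ agrees on the cube with a sum of squares. The degree of such a relation is the largest degree of $f$, $g$ and the squares.

CLAIM 4.4. *Let $\Lambda\ge2$, and let $m\le\Lambda$ and $\ell$ be positive integers. Put $Z=z_1+\dots+z_m$ and $\delta=\Lambda^{-20\ell}$. There is a polynomial $\psi$ such that, in degree $O(\sqrt{m\ell}\log\Lambda)$,*
$$\psi^2\preceq1+\delta,\qquad Z\psi^2\preceq\delta,\qquad1-\psi^2\preceq2Z+3\delta.$$

*Proof.* If $\ell\ge m$, take $\psi=\prod_i(1-z_i)$. The relations hold because every nonnegative function on the cube is the square of a polynomial of degree at most $m$.

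Otherwise, let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil25\sqrt{m\ell}\log\Lambda\rceil$, and put
$$\psi(Z)=\prod_{i=1}^{\ell-1}\Big(1-\frac Zi\Big)\cdot\mathsf T_d\Big(\frac{m+\ell-2Z}{m-\ell}\Big)\Big/\mathsf T_d\Big(\frac{m+\ell}{m-\ell}\Big).$$
Then $\psi(0)=1$ and $\psi(1)=\dots=\psi(\ell-1)=0$. By Fact A.2, on the real interval $[\ell,m]$ we have
$$|\psi|\le2m^\ell2^{-d\sqrt{\ell/m}}\le\delta/(4m^\ell).$$

Consider any univariate polynomial $Q$ that vanishes at $0,\dots,\ell-1$ and has $|Q|\le\eta:=\delta/m^\ell$ on $[\ell,m]$. We show that $\pm Q(Z)\preceq\delta$. Write $Q=\binom Z\ell Q_1$, so that $|Q_1|\le\eta$ on $[\ell,m]$. On the cube, $\binom Z\ell=\sum_{|A|=\ell}z_A$, where $z_A=\prod_{i\in A}z_i$. Both $z_A(Z-\ell)=z_A\sum_{i\notin A}z_i$ and $m-Z$ are sums of squares. Theorem A.1, applied to $\eta\mp Q_1$, therefore gives $\pm z_AQ_1\preceq\eta z_A\preceq\eta$. Summing over $A$ gives $\pm Q\preceq\delta$ in degree $O(\deg Q+\ell)$.

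This applies to $Q=Z\psi^2$, which proves the second relation. It also applies to $Q=2(\psi^2-\psi)$. The identity
$$1-\psi^2=(1-\psi)^2-2(\psi^2-\psi)$$
then proves the first relation. Finally, $Z$ divides $1-\psi$, and $Z^2(Z-1)$ is a sum of squares on the cube. Hence $(1-\psi)^2\preceq Z(1-\psi)^2\preceq2Z+2Z\psi^2$. The same identity now gives the third relation. □

For $j\ge0$, let class $j$ consist of the $m_j$ colors with $2^j\le\ell_c<2^{j+1}$. Since $t$ is $R$-critical, $\sum_jm_j2^j\le\Lambda$. So at most $1+\log\Lambda$ classes are nonempty. Apply the claim to the variables $z_c$ of each nonempty class, with $\ell=2^j$, to obtain $Z_j$, $\delta_j$ and $\psi_j$. Let $\Phi=\prod_j\psi_j^2$.

We have $\sum_j\delta_j\le2^{-19}$ and $\prod_j(1+\delta_j)\le1.01$. Products of sums of squares are sums of squares, and $1-\Phi=\sum_j(1-\psi_j^2)\prod_{i<j}\psi_i^2$. Thus
$$0\preceq\Phi\preceq1.01,\qquad Z_j\Phi\preceq1.01\,\delta_j,\qquad1-\Phi\preceq1.01\sum_j(2Z_j+3\delta_j).$$
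By Cauchy–Schwarz, the degree of these relations is
$$O\Big(\log\Lambda\sum_j\sqrt{m_j2^j}\Big)=O\big(\sqrt\Lambda\log^{3/2}\Lambda\big).$$
For $C$ large enough, this is at most $r-2$. The functional $\tilde E$ then respects the relations, even after multiplication by $x_b=x_b^2$.

So (4.2) holds with $\kappa=1.01$. Since $\sum_c\tilde E[z_c]\le1/16$, we have $\tilde E[\Phi]\ge0.87$. Colors with $\ell_c=0$ have $a_c<2D$, and they contribute at most $0.13D$ to the last sum in (4.2). Colors in class $j$ have $a_c<2^{2^{j+1}}D$, so all the classes together contribute at most $1.01D\sum_j2^{2^{j+1}}\delta_j\le0.01D$. Hence $1.01S\ge0.73D$, and $S\ge D/2$. This proves Lemma 4.3 and completes the proof of Theorem 1.2. □

## A Facts on Univariate Polynomials

The following is a form of the Markov–Lukács theorem [24, Theorem 1.21.1].

THEOREM A.1. *Let $a<b$. A real polynomial of degree at most $d$ that is nonnegative on $[a,b]$ can be written as*
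$$\sigma_0+(Z-a)\sigma_1+(b-Z)\sigma_2+(Z-a)(b-Z)\sigma_3,$$
*where each $\sigma_i$ is a sum of squares and has degree at most $d$.*

FACT A.2. *We have $|\mathsf T_d|\le1$ on $[-1,1]$. If $0\le y\le1$ and $x\ge1+y^2$, then $\mathsf T_d(x)\ge\frac12(1+y)^d\ge2^{dy-1}$.*

These bounds follow from $\mathsf T_d(\cos\phi)=\cos d\phi$ and from $\mathsf T_d(x)\ge\frac12\big(x+\sqrt{x^2-1}\big)^d$ for $x\ge1$.
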